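# Learning Least General Singly Recursive Relations Can Require Exponentially Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

CRUSTACEAN induces singly recursive logic programs and usually outputs several of them. We ask how short such a list can be if it must include a consistent program whose relation is minimal under inclusion. We assume an unlimited supply of constants and function symbols. For examples of arity n whose arguments have size at most s, we show that sⁿ programs suffice, all with the same base clause and the same head. We then prove that every algorithm with this guarantee, however slow, outputs s^Ω(n) programs in the worst case, once s is a sufficiently large multiple of n². On the targets we construct, three positive examples already determine a unique least general relation, yet no further examples bring the number of outputs below the bound. In particular, a single least general program can be computed from two positive examples but not from three. We also show that an oracle can select one exactly when it can compute a complete consistent extension of Peano arithmetic.

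## 1 MOTIVATION

Aha, Lapointe, Ling, and Matwin (1994) studied the class SR of programs with one base fact and one recursive clause, whose single call is on subterms of the head's arguments. Their completeness theorem states that CRUSTACEAN outputs all consistent programs in SR that use their recursive clause and are least general under implication. The user therefore receives a list. Their fifth hypothesis, supported by experiments on ten relations, is that this list shrinks as examples are added.

How far can it be made to shrink? Implication distinguishes programs that classify every example identically. For instance, with the base clause `member(A,[A|B])`, the clauses

```
member(A,[B|D])   :- member(A,D).
member(A,[B,C|D]) :- member(A,[C|D]).
```

give logically inequivalent programs for the same relation. A user who wants to avoid overgeneralizing needs only one consistent program whose *relation* is minimal under inclusion. We call an algorithm *safe* if its list always includes such a program. This requirement is weaker than completeness under implication. Moreover, programs in SR terminate on all ground queries, and only finitely many candidates need be examined. One might thus expect a good enough filter to leave a single output.

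We prove that no such filter exists, and we determine the worst-case number of outputs up to a constant factor in the exponent. Below, n is the arity and s bounds the size of the positive examples' arguments.

1. Some safe algorithm outputs at most sⁿ programs, which differ only in their recursive call. Thus the base clause and the head of a least general program are computable.
2. One output suffices when there are at most two positive examples, or when the user prescribes the positions of the recursive call.
3. Every safe algorithm outputs s^Ω(n) programs on some set of three positive examples, provided s is a sufficiently large multiple of n². The multiple depends on the algorithm.
4. For a suitable target, the same number of outputs is forced on every correctly labeled extension of those three examples.
5. The oracles that permit a single output are exactly those of PA degree.

Section 2 proves the first two claims and Section 3 proves the others. Section 4 relates them to earlier work, and Section 5 discusses their limits.

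## 2 SHORTENING THE OUTPUT

### 2.1 DEFINITIONS

We assume infinitely many constants and function symbols of each arity. The size |t| of a term or atom is its number of symbol occurrences. A *Skolem instance* replaces distinct variables by distinct new constants. We identify clauses that differ by a renaming of variables.

A program in SR has the form

p(a₁,…,aₙ).  p(b₁,…,bₙ) ← p(c₁,…,cₙ).

where each cⱼ is a subterm of bⱼ and at least one is a proper subterm. We also allow the recursive clause to be omitted, which has the same effect as including one that never adds an atom. The program's *head* is the head of its recursive clause.

A *route* π = (π₁,…,πₙ) gives a position of each cⱼ in bⱼ. Some positions may be empty, but not all. Routes play the role of CRUSTACEAN's generating terms. We write A|π for the atom obtained by following πⱼ in each argument j of A, and A|πʰ for h repetitions of this operation.

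A ground atom A has a *proof of depth d* if A|πʰ is an instance of the head for every h < d and A|πᵈ is an instance of the base clause. The relation L(Q) of a program Q is the set of ground atoms that have a proof. Each step reduces size, so membership in L(Q) is decidable.

A *training set* consists of finite sets P ≠ ∅ and N of ground atoms. Q is *consistent* if L(Q) contains P and is disjoint from N. It is *least general* if, in addition, no consistent Q′ in SR has L(Q′) ⊊ L(Q). An algorithm is *safe* if, whenever a consistent program exists, it halts with a finite list of SR programs that includes a least general one.

We use the least general generalization (lgg) of terms and atoms (Plotkin, 1970). If the terms share a root symbol, the lgg keeps it and proceeds to the arguments. Otherwise it is a variable, with the same variable used exactly for the same tuple of terms. Every common generalization generalizes the lgg. The following is immediate from this description.

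**Fact 1.** *Let tσ and tσ′ be ground. Suppose σ maps the variables of t to constants absent from tσ′, and σ′ separates any two variables that σ identifies. Then lgg(tσ, tσ′) = t.*

### 2.2 DESCRIPTION

Our algorithm starts from CRUSTACEAN's way of building clauses. Choose a route π and a depth d(e) for each e ∈ P, and put

base = lgg{ e|π^d(e) : e ∈ P },  head = lgg{ e|πʰ : e ∈ P, h < d(e) }.

The recursive clause is head ← head|π, provided these positions exist. It is omitted if all depths are zero. We call the resulting program *tight* if it is consistent and each d(e) is the smallest depth of a proof of e along π. The examples bound the routes and depths, so there are finitely many tight programs and they can be listed.

Table 1 compares the tight programs on a finite test set.

**Table 1: A safe algorithm whose outputs differ only in their recursive call**

```
1. List the tight programs for (P,N).
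2. Let S contain
   (a) every atom whose arguments are subterms of the
       corresponding arguments of some one e in P, and
   (b) a Skolem instance of each tight program's base clause,
       using constants that do not occur in P.
3. Choose an inclusion-minimal set Z among the sets
   L(Q) ∩ S, for Q tight.
4. Output the tight programs Q with L(Q) ∩ S = Z.
```

**Lemma 1.** *Every consistent program implies a tight program.*

**Proof of Lemma 1:** Use the program's route and its smallest proof depths in the construction above. The new base clause and head are instances of the old ones. Hence the route exists in the new head, and the new recursive clause, if present, is an instance of the old one. The positive examples keep their proofs, and no atom acquires a new or shorter proof. ■

Least general programs therefore exist whenever consistent programs do. Furthermore, among the tight programs implied by a least general program, choose one that is minimal under implication. It defines the same relation, and by Lemma 1 it is minimal under implication among all consistent programs. This is why completeness under implication entails safety.

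**Lemma 2.** *Two tight programs that agree on S have the same base clause. They also have the same head, or neither has a recursive clause.*

**Proof of Lemma 2:** Let the programs be Q and Q′, with base clauses β and β′. Q proves the Skolem instance of β in S, so Q′ proves it at some depth d. Thus |β′| ≤ |β|, strictly if d ≥ 1. By symmetry the sizes are equal, so d = 0. The Skolem constants do not occur in β′, and hence β′ generalizes β. By symmetry, β = β′.

Now consider an atom e|πʰ used to build the head of Q. It belongs to L(Q) ∩ S, and hence to L(Q′). By tightness it is not an instance of β. So Q′ has a recursive clause whose head generalizes this atom. That head generalizes all these atoms, and therefore their lgg, which is the head of Q. Symmetry completes the proof. ■

### 2.3 UPPER BOUND THEOREMS

**Theorem 1.** *The algorithm in Table 1 is safe. If the positive examples have arity n and arguments of size at most s, it outputs at most sⁿ programs, and these differ only in their recursive call.*

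**Proof of Theorem 1:** Let Q be an output whose relation is inclusion-minimal among the outputs. Suppose Q′ is consistent and L(Q′) ⊊ L(Q). By Lemma 1 we may assume that Q′ is tight. Then L(Q′) ∩ S ⊆ Z, and the minimality of Z gives equality. So Q′ is an output, contrary to the choice of Q. This proves safety.

By Lemma 2 the outputs share their base clause and head. Each argument of that head generalizes a term of size at most s, so it has at most s positions. This leaves at most sⁿ recursive calls. ■

**Theorem 2.** *Given that a consistent program exists, a single least general program can be computed when |P| ≤ 2. The same holds for any P if SR is restricted to programs that have a prescribed route or no recursive clause.*

**Proof of Theorem 2:** For the second claim, run Table 1 within the restricted class. Lemma 1 stays within this class, and the base clause, head, and route determine the program.

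For the first claim, let P = {e, e′}. Suppose a consistent Q with route π proves these examples at depths d ≤ d′. Put f = e′|π^(d′−d) and Γ = lgg(e, f).

For each h ≤ d, the atom Γ|πʰ exists and is the lgg of e|πʰ and f|πʰ. This follows by induction: for h < d that lgg is an instance of Q's head, so it contains the positions π. For h = d it is an instance of Q's base clause. Thus Q proves every ground instance of Γ.

Consider the program with base clause Γ and, if d < d′, the ground recursive clause e′ ← f. Its relation consists of e′ and the ground instances of Γ. It contains P and is contained in L(Q). Counting both orders of the examples, there are finitely many programs of this shape, since the arguments of f are subterms of those of e′.

Inclusion among these programs is decidable. A program proves all instances of Γ exactly when it proves a Skolem instance, because new constants can be replaced by arbitrary terms throughout a proof. We output a consistent program of this shape whose relation is minimal. ■

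## 3 TARGETS THAT FORCE MANY OUTPUTS

We construct programs with a common base clause and head. Each argument of the head offers k nearly identical subterms on which to recurse, and also simulates a machine. If the machine runs forever, the k choices are equivalent. If it stops with answer b, choice b is strictly less general than the others. We then show that three examples force every consistent program to contain one of the constructed relations.

### 3.1 SIMULATION

We use counter machines, which compute all partial computable functions (Minsky, 1967). A machine M has r counters with given initial values, and instructions labeled 1,…,m of three kinds:

- inc(q, l′) increments counter q and goes to l′.
- dec(q, l′, l″) goes to l′ if counter q is zero, and otherwise decrements it and goes to l″.
- stop(b), where 1 ≤ b ≤ k, leaves the configuration unchanged. On reaching it, M *stops with b*.

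Let γ₀, γ₁, … be the successive configurations of M. We code labels and numbers by

⟨l⟩ = sel(X₁,…,Xₘ,X_l),  ⌈0⌉ = cell(X,X′,X,X″),  ⌈v+1⌉ = cell(X,X′,X′,⌈v⌉).

Every occurrence of a code uses new variables. The code of a configuration is cfg(⟨l⟩, reg(⌈v₁⌉,…,⌈v_r⌉)). A ground term *represents* a label, number, or configuration if it is an instance of its code.

Fix distinct constants a and z. Table 2 assigns a term ρ_l to each instruction l, with disjoint variables for different l. There, R[t] denotes reg(W₁,…,W_r) with t in place of W_q.

**Table 2: The term ρ_l for each kind of instruction**

| Instruction l | ρ_l |
|---|---|
| inc(q,l′) | rule( R[V], cfg(⟨l′⟩, R[cell(X,X′,X′,V)]), a,…,a ) |
| dec(q,l′,l″) | rule( R[cell(g(⟨l′⟩,⌈0⌉), g(⟨l″⟩,V), g(J,V′), V)], cfg(J, R[V′]), a,…,a ) |
| stop(b) | rule( V, cfg(⟨l⟩,V), a,…,X,…,a ) |

Each term ends with k entries, and in the last row X is the b-th of them. With new variables D, C′, and Ū′ = U′₁,…,U′ₖ, put

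τ = cfg( sel(ρ₁,…,ρₘ, rule(D,C′,Ū′)), D ).

We call a ground instance (c, c′, ū) of (τ, C′, Ū′) a *transition*. A configuration *permits* a k-tuple ū if all its entries are a, except that entry b is arbitrary when the configuration is at stop(b).

**Lemma 3.** *Let γ′ be the successor of configuration γ.*

1. *If (c, c′, ū) is a transition and c represents γ, then c′ represents γ′ and γ permits ū.*
2. *If c′ represents γ′ and γ permits ū ∈ {a,z}ᵏ, then there is a transition (c, c′, ū) in which c represents γ. The term c has size O(|τ| + |c′|) and uses only a, z, and symbols of τ and c′.*

**Proof of Lemma 3:** Let l be the label of γ.

(1) Let θ produce the transition. Since c represents γ, the last argument of its sel term equals the l-th. Thus rule(Dθ, c′, ū) = ρ_lθ, and Dθ represents the counters of γ. The claim about ū follows, as does the claim about c′ for inc and stop.

For dec with counter q zero, the cell's third argument equals its first. Then Jθ represents l′ and V′θ represents 0. If the counter is v+1, the third argument equals the second and the fourth represents v. Then Jθ represents l″ and V′θ = Vθ represents v.

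(2) We first instantiate ρ_l so that it ends with c′, ū and its first argument represents the counters of γ. For inc and stop, matching against c′ and ū does this. For dec, matching determines J, V′, and the W's. If counter q is zero in γ, instantiate g(⟨l′⟩,⌈0⌉) to the value of g(J,V′). Otherwise instantiate g(⟨l″⟩,V) to that value. This is possible because c′ represents γ′, and it makes the cell represent the old value of the counter.

Map all remaining variables of ρ₁,…,ρₘ to z. Map D to the first argument of the instantiated ρ_l, and map C′, Ū′ to c′, ū. The resulting instance c of τ represents γ. It is obtained from τ by inserting constants and boundedly many copies of the parts of ρ_l and c′, which gives the size bound. ■

### 3.2 PROGRAMS

Let ι be the code of γ₀. With further new variables, including Ū = U₁,…,Uₖ and Ȳ = Y₁,…,Yₖ, define

```
B   = node( F,   C,  C,  G,      G′,     Ū,  Ȳ )
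T_i = node( U_i, E,  C,  G,      G,      Ū,  Ȳ )           (1 ≤ i ≤ k)
H   = node( a,   E′, C′, g(E,C), g(ι,τ), Ū′, T_1,…,T_k )
```

Here C′ and Ū′ are the variables that occur in τ. We call the arguments of a node *slots*. The first slot is its *flag*, and the last k slots are its *children*.

The children of an instance of H differ only in their flags. The repeated G in Tᵢ forces a transition whenever an instance of H is itself used as a child. The repeated C in B starts the machine.

Let L(i,d) be the set of ground terms with a proof of depth d in the program p(B), p(H) ← p(Tᵢ).

**Lemma 4.**

1. *If M stops with b or never stops, then L(b,d) ⊆ L(i,d) for all i and d.*
2. *For each d ≥ 2, some term belongs to L(i,d) for every i.*
3. *If M stops with b and i ≠ b, then for some d ≥ 2 there is a term in L(i,d) that belongs to no L(b,d′).*

**Proof of Lemma 4:** (1) The case d = 0 is trivial. Otherwise let t_d ∈ L(b,d), and let t_(h−1) be child b of t_h. Then t₀ is an instance of B, and t_h = Hθ_h for 1 ≤ h ≤ d. Write c_h for slot 3 of t_h and ū_h for its slots 6,…,k+5.

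Let 1 ≤ h < d. Since t_h = T_bθ_(h+1), its slots 4 and 5 are equal. Therefore

Eθ_h = ιθ_h and Cθ_h = τθ_h.

As Cθ_h = c_(h−1), the triple (c_(h−1), c_h, ū_h) is a transition. Also, slots 2 and 3 of t₀ are equal, so if d ≥ 2 then c₀ = Eθ₁ = ιθ₁ represents γ₀.

By Lemma 3(1) and induction, γ_(h−1) permits ū_h for 1 ≤ h < d. Thus all entries of ū_h other than entry b are a. Entry b is the flag of t_h = T_bθ_(h+1), and this flag is a because t_h is an instance of H.

The entries of ū_h are the flags of the children of t_(h+1), so these children all equal t_h. Finally, all children of t₁ are instances of B, since B leaves the flag free. Hence t_d ∈ L(i,d).

(2) We give a construction that also serves for (3). Take d ≥ 2 and tuples ū₁,…,ū_(d−1) over {a,z} such that γ_(h−1) permits ū_h. Let c_(d−1) be the code of γ_(d−1) with all variables replaced by z. Working backward with Lemma 3(2), obtain transitions (c_(h−1), c_h, ū_h) in which each c_h represents γ_h. Put

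t₀ = node(a, c₀, c₀, z, z, a,…,a, z,…,z).

For 1 ≤ h ≤ d, define t_h = Hθ_h as follows.

- θ_h maps E, C, G, Ū, Ȳ to the corresponding slots of t_(h−1).
- For h < d, it maps ι to c₀ and (τ, C′, Ū′) to (c_(h−1), c_h, ū_h). It maps E′ to c₀ if h < d−1, and to z if h = d−1.
- For h = d, it maps C′ to a and all remaining variables to z.

For 1 ≤ h < d, slots 4 and 5 of t_h both equal g(c₀, c_(h−1)), so the first rule is well defined. Each child of t_h is t_(h−1), possibly with a changed flag. Consequently t_d ∈ L(i,d) whenever entry i of every ū_h is a.

We call t_d a *tower*. Slots 2 and 3 differ in the tower and in each of its children. Taking all entries of all ū_h to be a proves (2).

(3) Let γ_h be at stop(b). Build a tower with d = h+2, in which entry b of ū_(d−1) is z and all other entries of all the tuples are a. It belongs to L(i,d). Neither it nor its child b is an instance of B, because their slots 2 and 3 differ. That child has flag z, so it is not an instance of H either. Hence the tower belongs to no L(b,d′). ■

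For arity n, take machines M₁,…,Mₙ. Build terms Bʲ, Hʲ, Tᵢʲ and sets Lʲ(i,d) from Mⱼ, using disjoint variables for different j. For each vector **b** ∈ {1,…,k}ⁿ, let Q(**b**) be the SR program

p(B¹,…,Bⁿ).  p(H¹,…,Hⁿ) ← p(T¹_(b₁),…,Tⁿ_(bₙ)).

It proves an atom exactly when there is a d such that every argument j belongs to Lʲ(bⱼ,d).

**Lemma 5.** *If no Mⱼ stops, then all Q(**b**) define the same relation. If each Mⱼ stops with bⱼ, then L(Q(**b**)) ⊊ L(Q(**b′**)) for every **b′** ≠ **b**.*

**Proof of Lemma 5:** The inclusions follow from Lemma 4(1). For strictness, choose j with b′ⱼ ≠ bⱼ. Fill argument j using Lemma 4(3), and fill the other arguments at the same depth using Lemma 4(2). ■

### 3.3 EXAMPLES

A learner may choose any program in SR, so comparing the Q(**b**) with each other is not enough. We now exclude all other routes and proof depths. A *probe* is a triple of ground atoms e₀, e₁, e₂ with the following properties.

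1. e₀ is a Skolem instance of p(B¹,…,Bⁿ).
2. e₁ is a Skolem instance of p(H¹,…,Hⁿ) after E is identified with C in each argument.
3. Argument j of e₂ belongs to Lʲ(i,2) for every i. It contains the symbol node only at its root, children, and grandchildren. Slots 2 and 3 differ at its root and in each child.
4. The Skolem constants of e₀ and of e₁ each occur in only that example.

Being a probe is decidable. Probes exist, because the towers of depth 2 in Lemma 4(2) satisfy Property 3. Every Q(**b**) proves e₀, e₁, e₂ at depths 0, 1, 2.

For any SR program Q for p, fix its first route π and define a vector **b**(Q). Entry j is i if πⱼ is the position of child i. In all other cases, including when there is no recursive clause, it is 1.

**Lemma 6.** *If Q proves the three examples of a probe, then L(Q(**b**(Q))) ⊆ L(Q).*

**Proof of Lemma 6:** Let the proofs have depths d₀, d₁, d₂ and end in the atoms f₀, f₁, f₂. Superscripts will denote arguments. The base clause of Q generalizes Γ = lgg(f₀, f₁, f₂). Different arguments of f₀ have no common subterm, so different arguments of Γ have no common variable.

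Call j *open* if Γʲ generalizes a node whose slots are distinct variables. Suppose that j is not open.

If f₀ʲ were a proper subterm of e₀ʲ, it would be a constant absent from e₁, and Γʲ would be a variable. So f₀ʲ = e₀ʲ. Both f₁ʲ and f₂ʲ must have root node, or again Γʲ would be a variable. Both must also have equal slots 2 and 3, or Fact 1 would make j open.

The only such subterms of e₁ʲ are its children. Hence d₁ = 1 and πⱼ is a child position. The only such subterms of e₂ʲ are its grandchildren, so d₂ = 2. Since πⱼ is nonempty, d₀ = 0.

If all arguments are open, the base clause of Q covers every atom whose arguments have root node, and we are done. We may therefore assume that (d₀, d₁, d₂) = (0, 1, 2).

The head η of Q then generalizes e₁ and e₂. Both are instances of p(H¹,…,Hⁿ). The only variables identified in e₁ are the pairs E, C, and Property 3 separates these in e₂. By Fact 1, η generalizes p(H¹,…,Hⁿ).

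Next we show that every nonempty πⱼ is a child position. The term ηʲ contains this position and generalizes e₂ʲ, so its root is node. Since d₂ = 2, it also generalizes e₂ʲ|πⱼ, which is therefore a child or a grandchild. Suppose it is a grandchild, reached through child i. Then child i of ηʲ is not a variable, so it has root node. Hence child i of that grandchild has root node, contrary to Property 3.

There are thus two kinds of argument. If πⱼ is a child position, then f₂ʲ is an instance of Bʲ, so Γʲ generalizes Bʲ by Fact 1. If πⱼ is empty, then j is open.

Let A have a proof of depth d in Q(**b**(Q)). For h < d, every argument j of A|πʰ is an instance of Hʲ. For child positions this follows from the given proof. For empty positions it follows from that proof's first step. So A|πʰ is an instance of η.

Likewise, every argument j of A|πᵈ is an instance of Γʲ. The Γʲ have disjoint variables, so A|πᵈ is an instance of Γ. Therefore Q proves A. ■

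### 3.4 LOWER BOUND THEOREM

**Theorem 3.** *For every safe algorithm there is a constant α such that, for all n ≥ 1 and k ≥ 2, there are a target in SR of arity n and three positive examples with the following properties:*

1. *The arguments of the three examples have size at most αk²(k² + n).*
2. *For every correctly labeled training set containing these examples, the target relation is contained in every consistent SR relation.*
3. *On every such training set, the algorithm outputs at least kⁿ programs.*

**Proof of Theorem 3:** Let φₓ be the partial computable function with index x. Fix a universal counter machine that computes φₓ(n,k,j) from the initial counter values x, n, k, j. Append O(k) instructions that count down the result and stop with b if the result is b ∈ {1,…,k}, and that loop otherwise. Call this machine Mⱼ(x,n,k).

Define a partial computable function ψ(x,n,k,j) by the following procedure.

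1. Build all programs Q(**b**) from M₁(x,n,k),…,Mₙ(x,n,k).
2. Enumerate the training sets whose positive examples include a probe and with which all Q(**b**) are consistent. These conditions are decidable.
3. Run the safe algorithm on each set in turn, until it outputs fewer than kⁿ programs.
4. Let **v** be the first vector that is not **b**(Q) for any Q in that output. Return vⱼ.

The training set and the vector found do not depend on j. By Kleene's recursion theorem (Rogers, 1967), there is an x with φₓ(n,k,j) = ψ(x,n,k,j) for all n, k, j. Fix this x, which depends only on the algorithm.

Suppose the search succeeds for some n and k. Then each Mⱼ stops with vⱼ. Let Q be any consistent output on the training set found. Lemmas 5 and 6 give

L(Q(**v**)) ⊊ L(Q(**b**(Q))) ⊆ L(Q).

Since Q(**v**) is consistent, no output is least general. This contradicts safety.

The search therefore never succeeds, and no Mⱼ stops. By Lemma 5, all Q(**b**) define one relation. We take Q(1,…,1) as the target, and a probe built from towers as the three examples. Lemma 6 gives Property 2. Every correctly labeled training set containing a probe is consistent with all Q(**b**), so the search examines it. This gives Property 3.

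It remains to bound the sizes. Each machine has a fixed number of counters and O(k) instructions, so |τ| = O(k²). Since x is fixed, the codes of γ₀ and γ₁ have size O(k+n). Thus |H| = O(k²+n), which bounds the arguments of e₀ and e₁. By Lemma 3(2), the term t₀ in a tower of depth 2 has size O(k²+n). Each of the next two levels takes k copies of the preceding level and adds O(k²+n) symbols. This gives Property 1. ■

To compare this with Theorem 1, take k = ⌊(s/2α)^(1/4)⌋. If s is a sufficiently large multiple of n², then k ≥ 2 and k² ≥ n, so the three examples have arguments of size at most s. Every safe algorithm must therefore output at least ⌊(s/2α)^(1/4)⌋ⁿ programs in the worst case, while sⁿ suffice.

The examples need not be hand-picked. Suppose each positive example is drawn by choosing a proof depth uniformly from [0,4], the range that Aha et al. used for structure depths. We then take the most general atom that the target proves at that depth, and fill its variables with new constants.

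Any three examples of depths 0, 1, and 2 form a probe. For depths 0 and 1 this is immediate. For depth 2, membership in every Lʲ(i,2) follows from Lemma 4(1). An extra node or a forbidden equality of slots in the most general atom would also appear in the towers, since they form an instance of it.

The proof of Theorem 3 applies to every probe. Hence, after ν independent draws and with any correct negative examples, the algorithm outputs at least kⁿ programs with probability at least 1 − 3(4/5)^ν.

### 3.5 SELECTING ONE OUTPUT

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. Equivalently, it computes a function f : ℕ → {1,2} such that f(x) ≠ φₓ(x) whenever φₓ(x) is defined. No computable oracle has PA degree, but some oracles of PA degree cannot solve the halting problem (Jockusch & Soare, 1972).

**Theorem 4.** *The following are equivalent for an oracle:*

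1. *Some safe algorithm using the oracle always outputs a single program.*
2. *The oracle computes a least general program from any three positive examples of a unary predicate.*
3. *The oracle has PA degree.*

**Proof of Theorem 4:** Clearly (1) implies (2).

Assume (2), and take n = 1 and k = 2. Given x, build a machine that stops with b if φₓ(x) = b ∈ {1,2}, and that otherwise never stops. Build its probe from a tower, which requires simulating only one step. Obtain a least general program Q, and put f(x) = 3 − **b**(Q). If φₓ(x) = b ∈ {1,2}, then Lemmas 5 and 6 force **b**(Q) = b. Thus f(x) ≠ φₓ(x) whenever the latter is defined, which proves (3).

Assume (3), with witness f. Enumerate the ground atoms, and order relations lexicographically by their characteristic sequences. Given two programs numbered 1 and 2, compute an index x such that φₓ(x) searches for the first atom on which they disagree and returns the number of the program that proves it. The relation of program f(x) is then no greater than the other in this order, whether or not they disagree.

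Repeated comparisons select a lexicographically least relation among the tight programs. A proper subset is always lexicographically smaller, so Lemma 1 shows that the selected program is least general. This proves (1). ■

With n = 1 and k = 2, Lemma 5 also shows that it is undecidable whether two SR programs define the same relation, even when they share their base clause and head.

## 4 RELATED WORK

The class SR and the construction of clauses from lggs of repeated subterms come from Aha et al. (1994), who built on LOPSTER (Lapointe & Matwin, 1992). Lemma 1 is essentially their completeness argument. Their complexity estimate concerns the space that one algorithm searches, whereas Theorem 3 concerns the output of every safe algorithm. Cohen (1995a, 1995b) gave algorithms and hardness results for pac-learning function-free recursive programs. Those limits concern polynomial time, while ours hold without a time bound.

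Nienhuys-Cheng and de Wolf (1996) studied when sets of clauses have least generalizations under subsumption and implication. Existence is not the difficulty here: our hard training sets have a unique least general relation.

Minimality under inclusion goes back to Angluin's (1980a) descriptive patterns. Arimura, Shinohara, and Otsuki (1994) computed minimal generalizations by bounded unions of patterns. Ishizaka, Arimura, and Shinohara (1992) used minimal pairs of atoms to find the clause heads of primitive Prologs, another class of two-clause programs, which they identified in the limit with polynomial update time. Theorem 1 likewise finds heads first. Theorems 3 and 4 show that in SR the remaining choice cannot be made effectively if minimality is required.

The closest negative results concern programs with one binary clause. Halting is undecidable for them (Devienne, Lebègue, & Routier, 1993), as is satisfiability with one fact and one goal (Hanschke & Würtz, 1993), and they are computationally universal (Devienne, Lebègue, Routier, & Würtz, 1994). Shmueli (1993) proved that equivalence of Datalog queries is undecidable. We claim no novelty for the ability of one clause to simulate a machine. Our way of selecting branches by repeated variables follows the use of unification to evaluate circuits and machine steps (Dwork, Kanellakis, & Mitchell, 1984; Mairson, 1990). Defining a target by waiting for a learner's response is also a standard method (e.g., Angluin, 1980b).

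Undecidable comparisons between given programs do not by themselves obstruct a learner, which can choose its own programs. Theorem 2 illustrates this. The additional ingredients here are a head whose possible recursive calls can each define the strictly least relation (Lemma 5), and three examples that constrain every competitor in SR (Lemma 6).

## 5 CONCLUSION

We asked how many programs a learner must output to be sure of including a least general singly recursive relation. For s sufficiently large relative to n², the worst-case answer is s^Θ(n). The base clause and head can always be computed, and the whole difficulty lies in choosing the recursive call. It first appears with three positive examples, and for some targets no further examples remove it. Thus no safe algorithm can guarantee that the decline in outputs observed for CRUSTACEAN continues down to a single program.

Our hard targets are artificial and depend on the algorithm. They use nested terms and repeated variables in the recursive call, and our sampling model uses new constants rather than a 26-letter alphabet. The results therefore do not conflict with the experiments of Aha et al. We do not know whether one output suffices when all arguments are numerals or flat lists of constants. The best exponent, which our bounds place between n/4 and n, also remains open.

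## References

Aha, D. W., Lapointe, S., Ling, C. X., & Matwin, S. (1994). Learning recursive relations with randomly selected small training sets. In *Proceedings of the Eleventh International Conference on Machine Learning*. Morgan Kaufmann.

Angluin, D. (1980a). Finding patterns common to a set of strings. *Journal of Computer and System Sciences, 21*, 46–62.

Angluin, D. (1980b). Inductive inference of formal languages from positive data. *Information and Control, 45*, 117–135.

Arimura, H., Shinohara, T., & Otsuki, S. (1994). Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data. In *Proceedings of STACS 94*. Springer.

Cohen, W. W. (1995a). Pac-learning recursive logic programs: Efficient algorithms. *Journal of Artificial Intelligence Research, 2*, 501–539.

Cohen, W. W. (1995b). Pac-learning recursive logic programs: Negative results. *Journal of Artificial Intelligence Research, 2*, 541–573.

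Devienne, P., Lebègue, P., & Routier, J.-C. (1993). Halting problem of one binary Horn clause is undecidable. In *Proceedings of STACS 93*. Springer.

Devienne, P., Lebègue, P., Routier, J.-C., & Würtz, J. (1994). One binary Horn clause is enough. In *Proceedings of STACS 94* (pp. 21–32). Springer.

Dwork, C., Kanellakis, P. C., & Mitchell, J. C. (1984). On the sequential nature of unification. *Journal of Logic Programming, 1*, 35–50.

Hanschke, P., & Würtz, J. (1993). Satisfiability of the smallest binary program. *Information Processing Letters, 45*, 237–241.

Ishizaka, H., Arimura, H., & Shinohara, T. (1992). Efficient inductive inference of primitive Prologs from positive data. In *Proceedings of the Third Workshop on Algorithmic Learning Theory*. Springer.

Jockusch, C. G., & Soare, R. I. (1972). Π⁰₁ classes and degrees of theories. *Transactions of the American Mathematical Society, 173*, 33–56.

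Lapointe, S., & Matwin, S. (1992). Sub-unification: A tool for efficient induction of recursive programs. In *Proceedings of the Ninth International Conference on Machine Learning* (pp. 273–281). Morgan Kaufmann.

Mairson, H. G. (1990). Deciding ML typability is complete for deterministic exponential time. In *Proceedings of the Seventeenth Symposium on Principles of Programming Languages*. ACM.

Minsky, M. L. (1967). *Computation: Finite and infinite machines*. Prentice-Hall.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1996). Least generalizations and greatest specializations of sets of clauses. *Journal of Artificial Intelligence Research, 4*, 341–363.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence, 5*, 153–163.

Rogers, H. (1967). *Theory of recursive functions and effective computability*. McGraw-Hill.

Shmueli, O. (1993). Equivalence of Datalog queries is undecidable. *Journal of Logic Programming, 15*, 231–241.
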